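\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\bk}{Best-$k$-Arm}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Cover}{\textsf{Cover}}
\newcommand{\Narrow}{\textsf{Narrow}}
\newcommand{\Repair}{\textsf{Repair}}
\newcommand{\Predict}{\textsf{Predict}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Observation}{Observation}[section]
\newtheorem{Fact}{Fact}[section]

\title{A Characterization of the Achievable Superadditive\\ Sample Complexity Bounds for Top-$k$ Arm Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \bk{} problem asks for the $k$ arms of largest mean among $n$ stochastic arms. Instance-wise bounds for it are usually proved after permuting the arms at random, which erases whatever was known about them beforehand. We keep the labels and ask which functions of a labelled instance can be sample complexity upper bounds. We answer this for all superadditive functions, a class that contains the usual gap-dependent bounds and allows arbitrary side information. Such a function is achievable if and only if it is not refuted by a randomly permuted instance with just two distinct means. This holds up to a universal constant factor and an additive term $H(\ln\delta^{-1}+\ln\ln H)$, which cannot be dropped. Here $H$ is the sum of the inverse squared gaps and $\delta$ is the error probability.

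As a consequence, any countable list of achievable superadditive bounds is met by a single algorithm, which pays an additive $O(H\ln\ln j)$ to match the $j$-th bound. We also obtain bounds for predicted rankings, for features from a VC class, and for every promise that is inherited by sub-instances.
\end{abstract}

\section{INTRODUCTION}

Pure exploration in stochastic bandits studies how many noisy measurements a decision requires. A central example is the selection of the $k$ best among $n$ alternatives \cite{KTAS12,CLK14,KCG16,CGL16}. Chen, Li and Qiao \cite{CLQa} set out to characterize its sample complexity instance by instance, and came within doubly-logarithmic factors. They regard an instance as a random permutation of its arms, since an algorithm may be fast on a lucky order.

In applications the order is seldom random. Arms come with names, features, or a ranking from an earlier experiment, and one wants to be fast when this information is good. No single formula is then optimal, and a complete characterization has to say \emph{which} bounds can be achieved. That is the question of this paper.

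\begin{Definition}[Labelled \bk{}]
An instance $I$ consists of a set $N\subset\mathbb N$ of $n$ labels, an integer $0\le k\le n$, and for each $i\in N$ an arm with $1$-sub-Gaussian rewards of mean $\mu_i\in[0,1]$. Write $\mu_{[j]}$ for the $j$-th largest mean. If $0<k<n$, we require $\mu_{[k]}>\mu_{[k+1]}$. An algorithm sees $N$ and $k$, draws independent rewards adaptively, and must return the set $\Top(I)$ of the $k$ best labels.
\end{Definition}

A label can encode any finite side information about its arm. An instance is \emph{Gaussian} if all rewards are normal with variance one.

\begin{Definition}[$\delta$-correct Algorithms]
An algorithm is $\delta$-correct if on every instance, however misleading its labels are, it stops almost surely and errs with probability at most $\delta$. We always take $0<\delta\le1/2$.
\end{Definition}

\subsection{Our Results}

\subsubsection{Notations}

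\textbf{Gaps.} The arms of $\Top(I)$ are \emph{top} arms and the others are \emph{bottom} arms. The gap $\Delta_i$ is $\mu_i-\mu_{[k+1]}$ for a top arm and $\mu_{[k]}-\mu_i$ for a bottom arm. All gaps are infinite if $k\in\{0,n\}$. Put
\[
H=\sum_{i\in N}\Delta_i^{-2},\qquad \Gamma_\delta=H\left(\ln\delta^{-1}+\ln\ln(H+e)\right).
\]

\textbf{Embedding.} An instance $J$ \emph{embeds} in $I$, written $J\preceq I$, if it arises from $I$ by deleting arms, raising the means of top arms, and lowering the means of bottom arms. The remaining arms keep their labels and their sides, so $k$ drops by one for each deleted top arm.

\begin{Definition}[Superadditive Bounds]
A bound is a function $T$ from instances to $[0,\infty]$ that depends only on $N$, $k$ and the means, and vanishes on the empty instance. It is superadditive if
\[
T(J_1)+\dots+T(J_m)\le T(I)
\]
whenever $J_1,\dots,J_m\preceq I$ have pairwise disjoint label sets.
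\end{Definition}

Every sum of nonnegative per-arm costs that do not increase under embedding is superadditive. Examples are $H\ln(1+H)$, $H\ln(1+k)$ and $\Gamma_\delta$. Sums and pointwise infima of superadditive bounds are again superadditive.

\textbf{Two-level instances.} For $K\subseteq R$ and $0\le v<u\le1$, let $J(R,K,u,v)$ be the Gaussian instance on the labels $R$ whose top arms $K$ have mean $u$ and whose other arms have mean $v$. Its \emph{balance} is $s=\min(|K|,|R|-|K|)$. If $s\ge1$, it has $H=|R|(u-v)^{-2}$. For fixed $R,k,u,v$, the $\binom{|R|}{k}$ choices of $K$ are called the \emph{orders} of the instance.

\subsubsection{Lower Bound}

A two-level instance needs $\Omega(H\ln s)$ samples on average over its orders \cite{CLQa,SJR17}. This suggests a way to refute a proposed bound.

\begin{Definition}[Permutation Test]
A bound $T$ passes the permutation test with constant $c>0$ if, for every two-level instance of balance $s\ge256$, we have $T\ge cH\ln s$ on at least half of its orders.
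\end{Definition}

Every true upper bound passes the test, because lucky orders are exponentially rare.

\begin{Theorem}\label{thm:lb}
Fix a $\delta$-correct algorithm and a two-level instance of balance $s\ge256$. The fraction of orders on which the algorithm takes at most $\frac1{16}H\ln s$ samples in expectation is at most $e^{-\sqrt s}$.
\end{Theorem}

\subsubsection{Upper Bound}

Our main result is the converse.

\begin{Theorem}\label{thm:ub}
Let $T$ be a superadditive bound that passes the permutation test with constant $c$. For every $\delta$ there is a $\delta$-correct algorithm that takes
\[
O\left(T(I)/c+\Gamma_\delta(I)\right)
\]
samples in expectation on every labelled instance $I$. The hidden constant is universal.
\end{Theorem}

The test involves only two known means and a uniformly random order. The conclusion covers all unknown mean vectors and each order separately. The two theorems together give the characterization.

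\begin{Theorem}\label{thm:char}
A superadditive bound $T\ge\Gamma_\delta$ is achieved up to a constant factor by some $\delta$-correct algorithm if and only if it passes the permutation test with some constant.
\end{Theorem}

Indeed, if the factor $A$ is achieved, then $T$ passes with $c=1/(16A)$. If $T$ passes with $c\le1$, then the factor $O(1/c)$ is achieved. So above $\Gamma_\delta$, the random permutation argument of \cite{CLQa} refutes every false superadditive bound.

Next, achievable bounds can be combined almost for free.

\begin{Theorem}\label{thm:comb}
Let $T_1,T_2,\dots$ be superadditive bounds. Suppose that each $T_j$ bounds the expected sample count of some $\frac12$-correct algorithm on all Gaussian instances. For every $\delta$ there is one $\delta$-correct algorithm that takes
\[
O\Big(\inf_j\big[T_j(I)+H\ln\ln(j+2)\big]+\Gamma_\delta\Big)
\]
samples in expectation on every labelled instance. The hidden constant is universal.
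\end{Theorem}

Running $M$ algorithms side by side loses a factor $M$. Here even $M=e^{(\ln n)^{O(1)}}$ bounds are combined at a cost absorbed by $\Gamma_\delta$. One can also list all achievable superadditive bounds that have a finite description. One algorithm then matches every such bound with a $b$-bit description, up to a universal factor and an additive $O(H\ln(2+b)+\Gamma_\delta)$. This is a form of instance optimality that involves no averaging over orders.

Theorem~\ref{thm:ub} reduces the design of algorithms to a count on two-level instances. We give three examples.

\begin{Theorem}\label{thm:app}
Each of the following is achieved by a $\delta$-correct algorithm, up to a universal factor and an additive $O(\Gamma_\delta)$.
\begin{enumerate}
\item \textbf{Predicted ranking.} Call a top arm and a bottom arm inverted if the top arm has the larger label. Let $\mathrm{inv}_i(x)$ count the arms that are inverted with $i$ and have means within $x$ of $\mu_i$. The bound is
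\[
T_{\mathrm{inv}}=\sum_{i\in N}\ \sup_{x>0}\ x^{-2}\ln\big(1+\mathrm{inv}_i(x)\big).
\]
\item \textbf{Features.} Let $\mathcal C$ be a nonempty class of label sets of VC dimension $d$, and let $\eta=\min_{C\in\mathcal C}|(C\cap N)\triangle\Top(I)|$. The bound is $H\ln(2+d+\eta)$. The algorithm does not know $\eta$.
\item \textbf{Promises.} Let $\mathcal F$ be a family of instances, specified by their labels, $k$ and means, that is closed under embedding. Let $s(\mathcal F)$ be the supremum of the balances of two-level instances with more than half of their orders in $\mathcal F$, or $0$ if there are none. The bound on $\mathcal F$ is $H\ln(2+s(\mathcal F))$.
\end{enumerate}
\end{Theorem}

By Theorem~\ref{thm:lb}, the factor $\ln s(\mathcal F)$ is optimal for every family with $256\le s(\mathcal F)<\infty$. The bound $T_{\mathrm{inv}}$ vanishes when the ranking is right. For every ranking it is at most a constant times the order-averaged lower bound of \cite{CLQa}, so a bad ranking does no harm. Table~\ref{tab} compares the bounds.

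\begin{table}[t]
\caption{Upper bounds for \bk{}, omitting $O(\Gamma_\delta)$. Appendix B recalls $H^{\sf large}$ and $H^{\sf small}$.}\label{tab}
\begin{center}
\begin{tabular}{lll}
\textbf{Source}&\textbf{Side information}&\textbf{Sample complexity}\\\hline
\cite{KTAS12}&none&$O(H\ln H)$\\
\cite{CGL16}&none&$O(H\ln k)$\\
\cite{CLQa}&none&$O((H^{\sf large}+H^{\sf small})\ln\ln n)$\\
This paper&a ranking&$O(T_{\mathrm{inv}})$, at most $O(H+H^{\sf large}+H^{\sf small})$\\
This paper&arbitrary&$O(T)$ for every superadditive $T$ passing the test
\end{tabular}
\end{center}
\end{table}

Appendix A shows that $\Gamma_\delta$ cannot be dropped, that superadditivity cannot be weakened to monotonicity, and that $\ln\ln j$ is the right order. We do not determine the exact cost below $\Gamma_\delta$, and we make no claim about running time.

\subsection{Related Work}

\textbf{Instance-wise bounds.} The closest work is \cite{CLQa}, whose Instance Embedding lemma motivates our relation $\preceq$. Similar lower bounds were found independently in \cite{SJR17}. For $k=1$, the order-averaged complexity was recently determined up to constants \cite{AKL26,YZZ26}, following \cite{CL15,CLQb}. Those results are finer than our additive term. They concern one function of the unlabelled instance, while ours concern a class of functions of the labelled instance.

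\textbf{Side information.} Presorted inputs and predictions are well studied for sorting \cite{Man85,BC23}. Adaptive support recovery for particular structured classes is treated in \cite{TC13}. Fixed-budget error exponents for best-arm identification with a predicted ranking are studied in \cite{Adv}.

\textbf{Techniques.} Our procedure \Cover{} draws on two ideas. One is pruning against a random sample \cite{KKT95}, used for bandits in \cite{CGL16}. The other is that a small fingerprint can rule out many elements, as in the container method \cite{KW82}. \Narrow{} adapts the two-pivot selection of Floyd and Rivest \cite{FR75}. \Repair{} is LUCB \cite{KTAS12} with unequal confidence radii, a device that appears in \cite{SJR17}. Verifying a candidate on fresh samples follows \cite{Kar16}, and guessing the budget follows \cite{CLQb}.

\section{PRELIMINARIES}

Let $\eps_r=2^{-r}$. The random subset $X[p]$ keeps each element of $X$ independently with probability $p$. The expected sample count \emph{on an event} $\mathcal E$ means $\Ex[\tau\mathbf 1_{\mathcal E}]$, where $\tau$ is the number of samples.

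\textbf{Maximal inequality.} The following is Ville's inequality for the exponential supermartingale with parameter $\eps$.

\begin{Fact}\label{fact:max}
Let $\bar X(x)$ be the average of the first $x$ rewards of a $1$-sub-Gaussian arm with mean $\mu$. For $D,\eps>0$,
\[
\Pr[\exists x\ge D:\ \bar X(x)\ge\mu+\eps]\le e^{-D\eps^2/2}.
\]
The same bound holds for the lower tail.
\end{Fact}

\textbf{Change of distribution.} We use the Gaussian case of \cite[Lemma 1]{KCG16}. We combine it with the fact that the binary relative entropy of $p$ and $p'$ is at least $p\ln(1/p')-\ln2$.

\begin{Lemma}\label{lem:cod}
Run an algorithm on Gaussian arms with mean vectors $\mu$ and $\mu'$. Let $p$ and $p'$ be the respective probabilities that it stops and returns a given set, and let $\tau_i$ count the samples from arm $i$. If $p>0$, then
\[
\tfrac12\sum_i\Ex_\mu[\tau_i](\mu_i-\mu_i')^2\ge p\ln(1/p')-\ln2.
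\]
\end{Lemma}

The vector $\mu'$ need not be a legal instance. One applies the cited lemma at a finite horizon and lets the horizon grow.

\section{LOWER BOUND}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
After replacing each reward $X$ by $1-X$ if necessary, we may assume $k=s\le|R|/2$. Call an order $K$ \emph{fast} if the algorithm takes at most $\frac1{16}H\ln s$ samples on it in expectation. Let $g=\lfloor\sqrt s\rfloor$. Draw $K$ uniformly, and then a uniform $g$-subset $G$ of $R\setminus K$. Put
\[
y(K,G)=(u-v)^2\sum_{i\in G}\Ex_K[\tau_i].
\]
If $K$ is fast, the mean of $y$ over $G$ is at most $\frac g8\ln s$. So $y\le\frac g4\ln s$ with conditional probability at least $1/2$.

Now condition on $U=K\cup G$, so that $G$ is a uniform $g$-subset of $U$. Give mean $u$ to $U$ and mean $v$ to the other arms. By Lemma~\ref{lem:cod}, the algorithm then returns $U\setminus G$ with probability at least $\frac14e^{-y(U\setminus G,G)}$. These events are disjoint, so at most $4s^{g/4}$ sets $G$ have $y\le\frac g4\ln s$. There are $\binom{s+g}g\ge s^{g/2}$ sets in all. Hence $K$ is fast with probability at most $8s^{-g/4}$, which is at most $e^{-\sqrt s}$ for $s\ge256$.
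\end{proof}

\section{UPPER BOUND}

Dividing $T$ by $c$, we assume $c=1$. Replacing $T$ by $\min(T,H\ln n)$, we assume that $T$ is finite. Both steps preserve the hypotheses. Fix an instance with $0<k<n$, and let $\theta=(\mu_{[k]}+\mu_{[k+1]})/2$. Then $\Delta_i/2\le|\mu_i-\theta|\le\Delta_i$.

The algorithm works in stages with budgets $\Lambda=4,8,16,\dots$. Within a stage, $L$ is the least power of two that is at least $C_1\ln\Lambda$. Here $C_1$ is a large universal constant, and numerical inequalities involving $L$ hold for this reason. The budget is \emph{sufficient} if
\[
\Lambda\ge T(I)+H\ln(L/\delta).
\]
In that case $n\le H\le\Lambda\le e^{L/C_1}$, and all gaps are at least $\Lambda^{-1/2}$. We assume a sufficient budget everywhere except in Lemma~\ref{lem:repair}(a) and in the final proof. Before that proof, hidden constants do not depend on $C_1$.

\textbf{Overview.} Rejecting a bottom arm is costly only because many top arms could be hiding among arms like it. We use $T$ and a small sample to find sets of labels that contain few top arms. Bottom arms in such sets can be rejected after short tests. The bottom arms left uncovered need long tests, but we show that $T$ is large on them, and superadditivity adds up these costs.

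The sample must be classified correctly although $\theta$ is unknown. We therefore alternate between predicting $\Top(I)$ and shrinking a zone of uncertain arms around $\theta$. The samples are so sparse that they miss the zone.

\subsection{Building Blocks}

The three lemmas of this subsection are proved in Appendix C.

\textbf{Covering.} Let $f(X,Y)\ge0$ be defined for disjoint $X,Y\subseteq N$ and be nondecreasing in both arguments. Call $f$ \emph{$s$-hard} if for every $R\subseteq N$ with $|R|\ge2s$, at least half of the $s$-subsets $G\subseteq R$ satisfy $f(R\setminus G,G)\ge|R|\ln s$.

Let $B,K\subseteq N$ be disjoint, and let $q=s^{-45}$. The procedure $\Cover(B,K,f,s)$ starts with $C=\emptyset$. It performs a number of trials that is uniform in $\{0,\dots,s^4-1\}$, and returns $C$. One trial, with $B'=B\setminus C$, is as follows.
\begin{enumerate}
\item Draw independent uniform $\xi_i\in[0,1]$ for $i\in N$. Let $R=\{i\in B':\xi_i\le q\}$, and let $K^x=\{i\in K:\xi_i\le xq/s^2\}$ for $0\le x\le s$. If $|R|<2s$, end the trial.
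\item Draw a uniform sequence $g_1,\dots,g_s$ of distinct elements of $R$. Let $G^y=\{g_1,\dots,g_y\}$ and $R_0=R\setminus G^s$. Call $Y\subseteq N\setminus R_0$ \emph{cheap} if $f(R_0,Y)<(|R_0|+s)\ln s$.
\item Draw $x,y$ independently and uniformly from $\{0,\dots,s-1\}$. If $K^{x+1}\cup G^y$ is cheap, add to $C$ the set
\[
V=\{i\in N\setminus R_0:\ K^x\cup G^y\cup\{i\}\text{ is not cheap}\}.
\]
\end{enumerate}
Think of the numbers $\xi_i$ for $s^4$ trials as drawn in advance. The call \emph{touches} arm $i$ if one of its numbers is at most $q$. This has probability at most $s^{-41}$. Membership in $B$ and $K$ is needed only for touched arms.

\begin{Lemma}\label{lem:cover}
Let $s\ge\max(256,6+6\ln n)$ be an integer, and let $f$ be $s$-hard. With probability at least $1-2/s$, the output $C$ and the remainder $B'=B\setminus C$ satisfy both of the following.
\begin{enumerate}
\item[(a)] $|C\cap K|\le s^{52}$.
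\item[(b)] Either $|B'|<s^{47}$, or $B'$ is \emph{expensive}: for fresh independent random subsets,
\[
\Ex f\big(B'[q],K[q/s]\big)\ge\tfrac1{20}\,q|B'|\ln s.
\]
\end{enumerate}
\end{Lemma}

The trial pretends that the arms $g_1,g_2,\dots$ of $B'$ belong to $K$. Hardness says that this cannot stay cheap for long. At the moment when it stops being cheap, many arms of $B'$ but few arms of $K$ could be responsible.

\textbf{Narrowing.} For $i\in N$ and $0\le r\le L$, let $\hat\mu_{i,r}$ be the average of $L4^r$ rewards reserved for this purpose. They are drawn only if the algorithm \emph{reads} $\hat\mu_{i,r}$. The estimates are \emph{accurate} if $|\hat\mu_{i,r}-\mu_i|\le\eps_r$ for all $i$ and $r$. This fails with probability at most $2n(L+1)e^{-L/2}\le1/L$. A read of $\hat\mu_{i,r}$ is \emph{modest} if $\Delta_i\le L^2\eps_r$.

A \emph{bracket} is a triple $(\hat a,\hat b,\rho)$ known to the algorithm, together with unknown numbers $a\ge\mu_{[k]}$ and $b\le\mu_{[k+1]}$, such that
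\[
|\hat a-a|\le\eps_\rho,\qquad|\hat b-b|\le\eps_\rho,\qquad(L-2)\eps_\rho\le a-b\le(2L+4)\eps_\rho.
\]
In particular $\rho\le L$. Its \emph{zone} is $Z=\{i:b<\mu_i<a\}$, and its \emph{center} is $z=(\hat a+\hat b)/2$. A top arm outside $Z$ has $\mu_i-z\ge(\mu_i-b)/2-\eps_\rho\ge(\mu_i-b)/3$, and bottom arms are symmetric. Hence every arm $i\notin Z$ lies on the correct side of $z$, and
\begin{equation}\label{eq:center}
|\mu_i-z|\ge\max(\Delta_i/3,\ L\eps_\rho/4).
\end{equation}

\begin{Lemma}\label{lem:narrow}
There is a procedure $\Narrow(P,s)$ that reads only arms of a fresh sample $N[L^{-6}]$ and has the following property. Suppose that the estimates are accurate, $s\ge L^{15}$ is an integer, and $|P\triangle\Top(I)|\le s^{53}$. With probability at least $1-2/s$, it makes only modest reads and returns a bracket with $|Z|\le s^{30}$.
\end{Lemma}

\textbf{Repairing and verifying.} The last block corrects a nearly right answer, and also checks a candidate.

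\begin{Lemma}\label{lem:repair}
For $P\subseteq N$ and $0<\gamma\le1/2$, there is a procedure $\Repair(P,\gamma)$ on fresh rewards with the following properties.
\begin{enumerate}
\item[(a)] For any budget, if $P\ne\Top(I)$, it returns $P$ with probability at most $2\gamma$.
\item[(b)] Let the budget be sufficient, $E\ge1$, and $|P\triangle\Top(I)|\le E$. It returns $\Top(I)$ on an event of probability at least $1-\gamma|P\triangle\Top(I)|-O(1/L)$. Its expected sample count on this event is $O(\Lambda+H\ln(EL/\gamma))$.
\end{enumerate}
\end{Lemma}

\subsection{Algorithm}

\textbf{Levels.} Let $s_1=\max(\Lambda,L^{20})$ and $s_{t+1}=\lceil s_t^{3/4}\rceil$. Let $t^*$ be the first $t$ with $s_t\le L^{20}$. Then $t^*\le L$, and $s_t\ge L^{15}$ for all $t\le t^*$.

\textbf{Nodes.} A \emph{node} is a pair $(r,m)$ with $0\le r\le L$ and $m\in\eps_r\mathbb Z\cap[0,1]$. It stands for the guess $\theta\in[m,m+\eps_r)$. The node is \emph{true} if this guess is right, and \emph{near} if $|m-\theta|\le3L\eps_r$. There are at most $7L^2$ near nodes.

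Fix a node. For $j\le r$, let $m_j=\eps_j\lfloor m/\eps_j\rfloor$. Arm $i$ \emph{exits} at the first $j\le r$, if any, with $|\hat\mu_{i,j}-m_j|>6\eps_j$. It exits upward or downward according to the sign of the difference.

Each node has a low test and a high test. For the low test, define:
\begin{itemize}
\item $B$, the arms that exit downward at $r$;
\item $K_j$ for $j<r$, the arms that exit upward at $j$;
\item $K_r$, the top arms outside $B$ that do not exit before $r$.
\end{itemize}
With $u_j=\min(1,m+16\eps_j)$ and $v_j=\max(0,m-16\eps_j)$, put
\[
f_j(X,Y)=(32\eps_j)^2\,T\big(J(X\cup Y,Y,u_j,v_j)\big).
\]
Superadditivity makes $f_j$ nondecreasing. Since $0<u_j-v_j\le32\eps_j$, the permutation test makes it $s_t$-hard for every $t$.

\textbf{Calls and charges.} There is one \emph{call} $(j,t)$ for each $j\le r$ and each level $t\le t^*$. Its \emph{price} is $4^j\ln s_t$. The calls with $j<r$ form the \emph{coarse list}, and those with $j=r$ form the \emph{fine list}. Each list is sorted by nonincreasing price and has its own set $W$, initially $N$.

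Call $(j,t)$ is skipped if $\Lambda\eps_j^2\le s_t^{51}$. Otherwise it sets
\[
W\leftarrow W\cap\Cover(B\cap W,K_j,f_j,s_t),
\]
using random numbers of its own. Each arm that leaves $W$ is \emph{charged} the price of the call. The \emph{delay} of arm $i$ in round $t$ is
\[
D_{i,t}=200\big(4^r\ln s_{t^*}+\text{coarse charge of }i+\text{fine charge of }i\text{ at levels}\le t\big).
\]

\textbf{Tests.} Each arm has one \emph{main} sequence of rewards, shared by all nodes and rounds. Let $\bar X_i(x)$ be the average of its first $x$ terms. In round $t$, the low test \emph{fires} for $i$ at $x$ if
\[
x\ge D_{i,t}\quad\text{and}\quad\bar X_i(x)\le m-4\eps_r.
\]
The high test is the mirror image, with its own lists and delays. It exchanges upward with downward and top with bottom, uses $J(X\cup Y,X,u_j,v_j)$ in $f_j$, and requires $\bar X_i(x)\ge m+4\eps_r$.

\medskip\noindent\textbf{Algorithm 1: \Predict{}.} Start from the bracket $(1,0,\log_2L)$, with $a=1$ and $b=0$. For $t=1,\dots,t^*$, with current bracket $(\hat a,\hat b,\rho)$, center $z_t$ and zone $Z_t$:
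\begin{enumerate}
\item Call $(r,m)$ \emph{active} if $r\le\rho$ and $\hat b-2\eps_r\le m\le\hat a+2\eps_r$. For both tests of each active node, execute all coarse calls and the fine calls of levels at most $t$, unless this was already done.
\item For each arm $i$, scan $x=1,\dots,4^\rho$ until a test of an active node fires, breaking ties arbitrarily. Put $i$ into $P_t$ if that test is high. If no test fires, put $i$ into $P_t$ if $\bar X_i(4^\rho)>z_t$.
\item If $t=t^*$, return $P_t$. Otherwise take the next bracket from $\Narrow(P_t,s_t)$.
\end{enumerate}

To execute a call, the algorithm reads the estimates of each touched arm until it exits or reaches scale $r$. A fine call of level $t$ also needs the side of the arm. For this, the algorithm reads $\hat\mu_{i,0},\hat\mu_{i,1},\dots$ until $|\hat\mu_{i,j}-z_t|>\eps_j$, and uses the sign of the difference. It uses $z_t$ even if the call is executed in a later round.

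\medskip\noindent\textbf{Algorithm 2: the full algorithm.} For $l=2,3,\dots$, run the following stage with $\Lambda=2^l$ and fresh randomness.
\begin{enumerate}
\item Let $P$ be the output of \Predict{}, and let $Q=\Repair(P,L^{-1061})$.
\item If $\Repair(Q,\delta/(2l^2))$ returns $Q$, stop and output $Q$.
\end{enumerate}
A stage is abandoned if one of its steps is undefined, or if it would exceed $C_0\Lambda$ samples. Here $C_0$ is a large universal constant. We first analyze a stage without this limit.

\subsection{Observations}

Fix accurate values of all estimates. In the analysis, the sets $W$, the charges and the delays are those obtained from the correct sets $B$ and $K_j$. They are thus defined for all nodes, executed or not, and are independent of the main rewards. Lemma~\ref{lem:valid} shows that the algorithm computes these same objects. We argue for low tests, and high tests are symmetric.

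\textbf{Geometry.} The first observation follows from accuracy and $|m-m_j|<\eps_j$.

\begin{Observation}\label{obs:geo}
Fix a node $(r,m)$ and $j\le r$.
\begin{enumerate}
\item[(a)] If $i$ exits at $j$, then $\mu_i$ lies on the corresponding side of $m$, at distance more than $4\eps_j$. If $j=r$, the distance is more than $5\eps_r$. For a true node, upward exits are therefore top arms and downward exits are bottom arms.
\item[(b)] If $i$ does not exit before $j$, then $|\mu_i-m|\le16\eps_j$. Hence $\Delta_i\le8L\eps_j$ for a near node, and $\Delta_i\le34\eps_j$ for a true node.
\end{enumerate}
\end{Observation}

\textbf{Good event.} The near nodes have at most $L^5$ calls in total. Let $\mathcal E^{\sf cov}$ be the event that all of these that are not skipped satisfy both conclusions of Lemma~\ref{lem:cover}. It has probability at least $1-2L^{-10}$.

\begin{Observation}\label{obs:few}
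On $\mathcal E^{\sf cov}$, we have $|W\cap K_j|\le s_t^{52}$ after each call $(j,t)$ of a near node.
\end{Observation}

\begin{proof}
If the call is not skipped, this is Lemma~\ref{lem:cover}(a). If it is skipped, Observation~\ref{obs:geo}(b) gives $|K_j|\le(8L\eps_j)^2H\le64L^2s_t^{51}\le s_t^{52}$.
\end{proof}

\textbf{Total charge.} The true nodes share the same numbers $m_j$, so they agree on exits. By Observation~\ref{obs:geo}(b), every arm $i$ exits along them at some scale $r(i)\le L$, and $4^{r(i)}\le34^2\Delta_i^{-2}$. Thus $i$ belongs to the set $B$ of exactly one test of a true node. We call it the \emph{own test} of $i$, and write $D_i$ for the delay of $i$ in this test in round $t^*$.

\begin{Observation}\label{obs:charge}
On $\mathcal E^{\sf cov}$, we have $\sum_iD_i=O(\Lambda)$.
\end{Observation}

\begin{proof}
The terms $4^{r(i)}\ln s_{t^*}$ sum to $O(H\ln L)$. The charges sum to $\sum4^j|B'|\ln s_t$, taken over the calls of true nodes that are not skipped, where $B'$ is the remainder of the call. Such a call has $4^j<\Lambda s_t^{-51}$. So the calls with $|B'|<s_t^{47}$ contribute at most $\Lambda$ together. All other remainders are expensive.

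Consider the expensive remainders of the coarse lists. The argument for the fine lists is identical. These remainders are pairwise disjoint, because an arm has one own test and leaves a list at most once.

For each of their calls, with parameters $s$ and $q$, create $\lfloor1/(2q)\rfloor$ empty blocks. Independently, let each arm join at most one block. It joins each block of a call with probability $q$ if it lies in the remainder $B'$ of that call, and with probability $q/s$ if it lies in its set $K_j$. This is possible because the probabilities of one arm sum to at most $\frac12+\frac12L^5L^{-15}\le1$.

Each block is distributed as $(B'[q],K_j[q/s])$. Turn it into a two-level instance with means $u_j$ and $v_j$, as in the definition of $f_j$. By Observation~\ref{obs:geo}, its arms keep their true sides and have true means in $[v_j,u_j]$. So it embeds in $I$.

Since $B'$ is expensive, the expected sum of $T$ over the blocks of the call is at least
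\[
\frac1{4q}\cdot(32\eps_j)^{-2}\cdot\frac{q|B'|\ln s}{20}=\Omega\big(4^j|B'|\ln s\big).
\]
All blocks are disjoint, so by superadditivity the sum of $T$ over all of them is at most $T(I)\le\Lambda$.
\end{proof}

\subsection{Correctness}

\begin{Lemma}\label{lem:fire}
With probability $1-O(1/L)$, the following holds for all near nodes $(r,m)$ and rounds $t$. The low test fires, at any $x$, for at most $s_t^{52}$ top arms with $\mu_i\ge m-3\eps_r$. The mirror statement holds for the high test.
\end{Lemma}

\begin{proof}
Fix the outcomes of all calls, and assume $\mathcal E^{\sf cov}$. By Observation~\ref{obs:geo}(a), an arm $i$ as in the statement does not exit downward. It therefore lies in exactly one $K_j$, and $\mu_i-\eps_j\ge m-4\eps_r$.

Let $\ell(i)$ be the least level $\ell$ such that $i\notin W$ after call $(j,\ell)$. Let $\ell(i)=t^*$ if there is none. At most $s_\ell^{70}$ arms of $K_j$ have $\ell(i)=\ell$. For $\ell=1$ this holds because $n\le s_1$. For $\ell>1$ these arms survive call $(j,\ell-1)$, so Observation~\ref{obs:few} bounds their number by $s_{\ell-1}^{52}\le s_\ell^{70}$.

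Call $i$ \emph{unlucky} if $\bar X_i(x)\le\mu_i-\eps_j$ for some $x\ge200\cdot4^j\ln s_{\ell(i)}$. By Fact~\ref{fact:max}, this has probability at most $s_{\ell(i)}^{-100}$. A union bound over the at most $L^5$ calls shows that, with probability $1-O(1/L)$, no arm is unlucky for any near node.

Suppose $j<r$. Either $i$ left the coarse list no later than call $(j,\ell(i))$, and was charged at least the price of that call, or $\ell(i)=t^*$. In both cases $D_{i,t}\ge200\cdot4^j\ln s_{\ell(i)}$. The same inequality holds if $j=r$ and $i$ left the fine list at a level at most $t$. For all these arms the test fires only if they are unlucky. The remaining arms lie in $W\cap K_r$ after call $(r,t)$, and there are at most $s_t^{52}$ of them.
\end{proof}

\begin{Lemma}\label{lem:valid}
There is an event $\mathcal E^{\sf valid}\subseteq\mathcal E^{\sf cov}$ of probability $1-O(1/L)$ on which the following hold in every round $t$. The algorithm holds a bracket with $|Z_t|\le s_t^{40}$. All active nodes are near, their delays are computed correctly, and all reads are modest. Finally, $|P_t\triangle\Top(I)|\le s_t^{53}$.
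\end{Lemma}

\begin{proof}
We include in $\mathcal E^{\sf valid}$ the event $\mathcal E^{\sf cov}$, the event of Lemma~\ref{lem:fire}, and the event that
\begin{equation}\label{eq:cap}
|\bar X_i(4^r)-\mu_i|<L\eps_r/4\quad\text{for all }i\in N\text{ and }r\le L.
\end{equation}
The last one fails with probability at most $2n(L+1)e^{-L^2/32}$. We use induction on $t$ and exclude two more failures in each round. The first bracket has $|Z_1|\le n\le s_1$.

Suppose that round $t$ has a bracket with $|Z_t|\le s_t^{40}$. An active node satisfies
\begin{equation}\label{eq:active}
b-3\eps_r\le m\le a+3\eps_r.
\end{equation}
Since $\theta\in[b,a]$ and $r\le\rho$, it is near.

The random numbers of the fine calls of level $t$ are not consulted before round $t$, so they are independent of $Z_t$. The probability that such a call of some near node touches $Z_t$ is at most $14L^2\cdot s_t^{40}\cdot s_t^{-41}$. We exclude this failure. By \eqref{eq:center}, these calls then find the correct side of each touched arm, through reads with $\Delta_i\le12\eps_j$. The reads that determine exits are modest by Observation~\ref{obs:geo}(b). Together with the earlier rounds, this shows that all delays of round $t$ are computed correctly.

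By \eqref{eq:active}, a top arm outside $Z_t$ has $\mu_i\ge m-3\eps_r$ for every active node. If no test fires for it, it is classified correctly by \eqref{eq:center} and \eqref{eq:cap}. Bottom arms are symmetric. Lemma~\ref{lem:fire} therefore gives
\[
|P_t\triangle\Top(I)|\le s_t^{40}+14L^2s_t^{52}\le s_t^{53}.
\]
If $t<t^*$, we also exclude the failure of \Narrow{}, which has probability at most $2/s_t$. Then $|Z_{t+1}|\le s_t^{30}\le s_{t+1}^{40}$. The excluded probabilities sum to $O(1/L)$.
\end{proof}

\subsection{Sample Complexity}

\begin{Lemma}\label{lem:cost}
The expected sample count of \Predict{} on $\mathcal E^{\sf valid}$ is $O(\Lambda)$.
\end{Lemma}

\begin{proof}
\textbf{Reads.} On $\mathcal E^{\sf valid}$, arm $i$ is read only if a call of a near node touches it or if it lies in a sample of \Narrow{}. This has probability at most $2L^{-5}$. All modest reads of $i$ together cost at most $2L^5\Delta_i^{-2}$. So reads cost $O(H)$ in expectation.

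\textbf{Main rewards.} Let $i$ be a bottom arm, and let $r=r(i)$. Let $x_i$ be the least integer $x\ge D_i$ with $\bar X_i(x)\le\mu_i+\eps_r$. In a round with $\rho<r$, at most $4^\rho\le D_i$ main rewards of $i$ are used. In a round with $\rho\ge r$, the true node of scale $r$ is active. Since $\mu_i<m-5\eps_r$ and delays only grow with $t$, the own test of $i$ fires at $x_i$.

The rounds share the main rewards, so at most $x_i$ of them are ever drawn. The delay $D_i$ is independent of these rewards. Given the outcomes of all calls,
\[
\Ex x_i\le D_i+1+\sum_{x\ge1}e^{-x\eps_r^2/2}=O(D_i).
\]
Top arms are symmetric, and Observation~\ref{obs:charge} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Lemma~\ref{lem:repair}(a), stage $l$ outputs a wrong set with probability at most $\delta/l^2$, whatever its budget is. The sum over $l\ge2$ is less than $\delta$.

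Consider a stage with a sufficient budget. With probability $1-O(1/L)$, the estimates are accurate and $\mathcal E^{\sf valid}$ holds. Then $|P\triangle\Top(I)|\le s_{t^*}^{53}\le L^{1060}$. Apply Lemma~\ref{lem:repair}(b) with $E=L^{1060}$, and then with $E=1$, noting that $l\le L$. With Lemma~\ref{lem:cost}, we get an event of probability $1-O(1/L)$ on which the stage outputs $\Top(I)$ and has expected sample count $O(\Lambda)$.

Choose $C_1$ so that this event has probability at least $7/8$. By Markov's inequality, we can choose $C_0$ so that the stage succeeds within its limit with probability at least $3/4$.

Every budget above some $\Lambda_0=O(T(I)+\Gamma_\delta)$ is sufficient. The earlier stages cost $O(\Lambda_0)$ together. From then on the limit doubles at each stage, while the probability of reaching the stage falls by a factor of four. The algorithm thus stops almost surely and takes $O(\Lambda_0)$ samples in expectation.
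\end{proof}

\appendix

\section*{Organization of the Appendix}
Appendix A gives three examples that limit possible improvements. Appendix B derives Theorems~\ref{thm:comb} and~\ref{thm:app}. Appendix C proves the lemmas on the building blocks.

\section{Specific \bk{} Instances}

\textbf{The additive term is needed.} The bound $H\ln(1+k)$ is superadditive, passes the test, and is $O(H)$ for $k=1$. For small $\delta$, however, $\Omega(H\ln\delta^{-1})$ samples are necessary \cite{KCG16}. For two arms, $\Omega(H\ln\ln H)$ samples are necessary along a sequence of gaps tending to zero \cite{Far64,CL15}. Chen and Li \cite{CL15} also give $n$-arm instances that need $\Omega(H\ln\ln n)$ samples.

\textbf{Monotonicity is not enough.} Let $T(I)$ be the supremum of $H(J)\ln n(J)$ over the two-level instances $J\preceq I$, where $n(J)$ is the number of arms. This bound does not increase under embedding, and it passes the test.

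For $r=1,\dots,m$, take $4^{m-r}$ top arms of mean $\frac14+2^{-r-2}$ and as many bottom arms of mean $\frac14-2^{-r-2}$. An embedded two-level instance with both sides nonempty has $O(4^m(u-v)^2)$ arms. So $T+\Gamma_\delta=O(4^mm\ln m)$ for fixed $\delta$. The lower bound of \cite{CLQa}, recalled in Appendix B, is $\Omega(4^mm^2)$ on this instance.

\textbf{The overhead $\ln\ln j$ is optimal.} List the finite label sets $P_1,P_2,\dots$ so that the subsets of the first $n$ labels have indices at most $2^n$. Let $T_j$ be the guarantee of Theorem~\ref{thm:app}(2) for $\mathcal C=\{P_j\}$ and $\delta=1/2$. On every order of the two-level instance on these labels with $k=n/2$, $u=1$ and $v=0$, some $j\le2^n$ has $T_j=O(n\ln\ln n)$. By Theorem~\ref{thm:lb}, a single algorithm needs $\Omega(n\ln n)=\Omega(H\ln\ln2^n)$ samples on most orders.

\section{Missing Proofs in Section 1}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
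The bound $T=\inf_j[T_j+H\ln\ln(j+2)]$ is superadditive. Consider a two-level instance of balance $s\ge256$. If $T<\frac1{16}H\ln s$ on an order, then $T_j<\frac1{16}H\ln s$ on that order for some $j<\exp(s^{1/16})$. By Theorem~\ref{thm:lb}, the fraction of such orders is at most $\exp(s^{1/16}-\sqrt s)\le1/2$. So $T$ passes the test with $c=1/16$, and Theorem~\ref{thm:ub} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
In each case we check the hypotheses of Theorem~\ref{thm:ub}. Fix a two-level instance on $R$ of balance $s\ge256$.

(1) No count $\mathrm{inv}_i(x)$ increases under embedding, so $T_{\mathrm{inv}}$ is superadditive. By symmetry assume $k=s$. In at least half of the orders, the $\lfloor|R|/2\rfloor$ smallest labels include at most $s/2$ top arms. They then include at least $|R|/5$ bottom arms, each inverted with at least $s/2$ top arms. Hence $T_{\mathrm{inv}}\ge\frac1{10}H\ln s$.

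(2) The number $\eta$ does not increase under embedding, so the bound is superadditive. Let $g=\lfloor\sqrt s\rfloor$ and $y=|R|/s\ge2$. If the bound is less than $\frac12H\ln s$ on some order, then $d\le g$ and $\eta\le g$. By Sauer's lemma \cite{Sau72}, $\mathcal C$ then has at most $\sum_{j\le g}\binom{|R|}j\le(e|R|/g)^g$ traces on $R$. Each trace has at most that many sets within distance $g$. There are $\binom{|R|}s\ge y^s$ orders, so the fraction of such orders is at most
\[
(eys/g)^{2g}y^{-s}\le(2es/g)^{2g}2^{-s}\le1/2.
\]

(3) Let $T=H\ln(2+s(\mathcal F))$ on $\mathcal F$, and let $T=\infty$ on all other nonempty instances. This is superadditive because $\mathcal F$ is closed under embedding. If $s\le s(\mathcal F)$, then $T\ge H\ln s$ on all orders. Otherwise $T=\infty$ on at least half of them.
\end{proof}

\textbf{Comparison with \cite{CLQa}.} In that paper the means lie in $[0,1/2]$. Let $G^{\sf large}_r$ and $G^{\sf small}_r$ be the top and bottom arms with gaps in $(\eps_{r+1},\eps_r]$. A subscript $\ge j$ denotes the union over $r\ge j$. Put
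\[
H^{\sf large}=\sum_r|G_r^{\sf large}|\max_{j\le r}\eps_j^{-2}\ln|G^{\sf small}_{\ge j}|,
\]
and define $H^{\sf small}$ symmetrically. For small $\delta$, their lower bound on every Gaussian instance, averaged over orders, is $\Omega(H\ln\delta^{-1}+H^{\sf large}+H^{\sf small})$.

Let $i\in G_r^{\sf large}$. Only $x\in[\Delta_i,1/2]$ matters in $T_{\mathrm{inv}}$, and such an $x$ lies in $(\eps_{j+1},\eps_j]$ for some $j\le r$. Every arm counted by $\mathrm{inv}_i(x)$ belongs to $G^{\sf small}_{\ge j}$. Bottom arms are symmetric, so $T_{\mathrm{inv}}=O(H+H^{\sf large}+H^{\sf small})$ for every order.

\section{Missing Proofs in Section 4}

\subsection{Proof of Lemma~\ref{lem:cover}}

Since $f$ is nondecreasing, subsets of cheap sets are cheap.

\textbf{Few arms of $K$ are covered.} In one trial, condition on $R$, the sequence $g_1,\dots,g_s$, the numbers $x,y$, and the set $K^x$. These determine $V$. If $V$ is added, then $V\cap K^{x+1}=\emptyset$. Indeed, for $i\in K^{x+1}$ the set $K^x\cup G^y\cup\{i\}$ is contained in the cheap set $K^{x+1}\cup G^y$.

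Each arm of $V\cap K$ lies in $K^{x+1}$ independently, with conditional probability at least $q/s^2=s^{-47}$. A set $V$ with $|V\cap K|>s^{48}$ is therefore added with probability at most $e^{-s}$. So (a) fails with probability at most $s^4e^{-s}\le1/s$.

\textbf{Progress of one trial.} Call $B'$ \emph{bad} if $|B'|\ge s^{47}$ and $B'$ is not expensive. We show that a trial on a bad set covers at least a $1/(6s^2)$ fraction of it in expectation. Consider three events.
\begin{itemize}
\item $\frac12q|B'|\le|R|\le\frac32q|B'|$. By Chebyshev's inequality this fails with probability at most $4/s^2$. It implies $2s\le|R|\le|B'|/2$.
\item $G^s$ is not cheap. Given any such $R$, this has probability at least $1/2$, because $f$ is $s$-hard.
\item $K^s$ is cheap. If the first event holds and this one fails, then $f(R,K^s)\ge\frac12q|B'|\ln s$. The pair $(R,K^s)$ is distributed as $(B'[q],K[q/s])$. By Markov's inequality this has probability at most $1/10$.
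\end{itemize}
All three hold with probability at least $1/3$.

When they hold, let $y(x)$ be the largest $y$ for which $K^x\cup G^y$ is cheap. This is a nonincreasing map from $\{0,\dots,s\}$ to $\{0,\dots,s-1\}$. So $y(x+1)=y(x)$ for some $x<s$. With probability $s^{-2}$, the trial draws this $x$ and $y=y(x)$. Then $V$ is added and contains $g_{y+1}$. Writing $A$ for the added set, which may be empty, we obtain
\[
\Pr\big[2s\le|R|\le|B'|/2\ \text{ and }\ g_{y+1}\in A\big]\ge\frac1{3s^2}.
\]

The probability of an outcome $(R_0,g_1,\dots,g_s)$ depends only on $|R_0|$. Given $R_0$, the sequence $g_1,\dots,g_s$ is therefore uniform among the sequences of distinct elements of $B'\setminus R_0$. Condition on $R_0$, $x$, $y$, $G^y$ and the numbers $\xi_i$ for $i\in K$. This fixes $A$ and $|R|$, while $g_{y+1}$ remains uniform on $B'\setminus(R_0\cup G^y)$. If $|R|\le|B'|/2$, that set has at least $|B'|/2$ elements. Hence $\Ex|A\cap B'|\ge|B'|/(6s^2)$.

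\textbf{The final remainder.} Imagine running all $s^4$ trials, and let $B_l$ be the remainder after $l$ of them. The covered fractions $(|B_l|-|B_{l+1}|)/|B_l|$, over the nonempty $B_l$, sum to at most $1+\frac12+\dots+\frac1n\le1+\ln n$. So the expected number of $l<s^4$ with $B_l$ bad is at most $6s^2(1+\ln n)$. The procedure stops at a uniform $l$. Thus (b) fails with probability at most $6(1+\ln n)/s^2\le1/s$. \qed

\subsection{Proof of Lemma~\ref{lem:narrow}}

\textbf{Choosing two ranks.} Let $p=L^{-6}$, $S=N[p]$ and $k_S=|S\cap\Top(I)|$. The procedure computes $\hat k=|P\cap S|+p(k-|P|)$. The error
\[
k_S-\hat k=\sum_{i\in N}\big(\mathbf 1_{i\in\Top(I)}-\mathbf 1_{i\in P}\big)\big(\mathbf 1_{i\in S}-p\big)
\]
has mean zero and variance at most $s^{53}$. So $|k_S-\hat k|\le s^{27}$ with probability at least $1-1/s$. Assume this, and put
\[
\alpha=\lfloor\hat k\rfloor-s^{27},\qquad\beta=\lceil\hat k\rceil+s^{27}+1.
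\]
Let $a$ be the $\alpha$-th largest mean in $S$, or $1$ if $\alpha\le0$. Let $b$ be the $\beta$-th largest mean in $S$, or $0$ if $\beta>|S|$. Since $\alpha\le k_S<\beta$, we have $a\ge\mu_{[k]}$ and $b\le\mu_{[k+1]}$.

\textbf{The zone is small.} The zone contains at most $\beta-\alpha<s^{28}$ arms of $S$. If it contains at least $s^{29}$ top arms, then it contains the $s^{29}$ lowest top arms, with ties broken in a fixed way. That fixed set has at least $ps^{29}/2\ge s^{28}$ arms in $S$, except with probability $4/(ps^{29})$. The same holds for bottom arms. So $|Z|\le2s^{29}\le s^{30}$, outside a further event of probability at most $1/s$.

\textbf{Estimating $a$ and $b$.} For $r=0,1,\dots$, read $\hat\mu_{i,r}$ for all remaining arms of $S$. Let $\hat a$ and $\hat b$ be the estimates of ranks $\alpha$ and $\beta$. In the two boundary cases, use the known values $1$ and $0$. If $\hat a-\hat b\ge L\eps_r$, return $(\hat a,\hat b,r)$. Otherwise discard the arms with estimates above $\hat a+2\eps_r$ or below $\hat b-2\eps_r$. Lower both ranks by the number of arms discarded above.

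Order statistics move by at most $\eps_r$ when all values do. By induction, $\hat a$ and $\hat b$ are within $\eps_r$ of $a$ and $b$, and only arms with means outside $[b,a]$ are discarded. If the procedure continues after step $r$, then $a-b\le(L+2)\eps_r$, and the remaining means lie in $[b-4\eps_r,a+4\eps_r]$. The remaining arms thus have $\Delta_i\le(L+6)\eps_r$, and the next reads are modest. The reads of step $0$ are modest because $\Delta_i\le1$.

The procedure cannot stop at $r=0$. Since $a-b\ge\Lambda^{-1/2}$, it stops at some $\rho\le L$. At that point $(L-2)\eps_\rho\le a-b\le(2L+4)\eps_\rho$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:repair}}

\textbf{The procedure.} Define two radii,
\[
\sigma(x)=\sqrt{\frac4x\ln\frac{\log_2^2(4x)}\gamma},\qquad
\sigma'(x)=\sqrt{\frac4x\ln\Big(2+\frac{L\Lambda}x\Big)}.
\]
After $x$ samples with average $\bar X$, an arm in $P$ gets the interval $[\bar X-\sigma(x),\bar X+\sigma'(x)]$. An arm outside $P$ gets $[\bar X-\sigma'(x),\bar X+\sigma(x)]$.

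Sample every arm once, and then repeat the following. Let $Q$ consist of $k$ arms with the largest averages. Let $i_1\in Q$ have the smallest lower end, and let $i_2\notin Q$ have the largest upper end. If that lower end exceeds that upper end, return $Q$. Otherwise sample $i_1$ and $i_2$.

\textbf{Part (a).} Apply Fact~\ref{fact:max} to each range $2^h\le x<2^{h+1}$. The average of a fixed arm ever deviates by $\sigma(x)$ in a fixed direction with probability at most $\sum_{h\ge0}\gamma/(h+2)^2\le\gamma$.

Only $k$-sets are returned, so assume $|P|=k$ and $P\ne\Top(I)$. Fix a bottom arm in $P$ and a top arm outside $P$. Returning $P$ requires such a deviation from one of these two arms.

\textbf{Part (b): correctness.} Let $\mathcal E$ be the event that no top arm ever has its upper end below $\theta$, and no bottom arm ever has its lower end above $\theta$. For an arm in $P\triangle\Top(I)$, the relevant radius is $\sigma$, so it violates $\mathcal E$ with probability at most $\gamma$.

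For any other arm the relevant radius is $\sigma'$. Put $d_i=|\mu_i-\theta|$. A violation needs a deviation of $d_i+\sigma'(x)$. By Fact~\ref{fact:max}, it has probability at most
\[
\sum_{h\ge0}e^{-2^{h-1}d_i^2}\,\frac{2^{h+1}}{L\Lambda}=O\Big(\frac{d_i^{-2}}{L\Lambda}\Big).
\]
These terms sum to $O(1/L)$, because $H\le\Lambda$. On $\mathcal E$, the interval of a bottom arm never lies strictly above that of a top arm. So only $\Top(I)$ can be returned.

\textbf{Part (b): cost.} On $\mathcal E$, in each step that does not stop, the interval of $i_1$ or of $i_2$ contains $\theta$. Suppose otherwise. If the interval of $i_1$ lies above $\theta$, then so does that of $i_2$, and $k+1$ arms have lower ends above $\theta$. If it lies below $\theta$, then so does that of $i_2$, whose average is no larger. In that case $n-k+1$ arms have upper ends below $\theta$. Both cases contradict $\mathcal E$.

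The sample count on $\mathcal E$ is therefore at most $n$ plus twice the number of pairs $(i,x)$ for which the interval of $i$ after $x$ samples contains $\theta$. Once the radius that points from $\mu_i$ toward $\theta$ is at most $d_i/2$, such a pair has probability at most $e^{-xd_i^2/8}$.

For an arm outside $P\triangle\Top(I)$, that radius is $\sigma$. Since $d_i^{-2}\le4\Lambda$, the arm contributes $O(d_i^{-2}\ln(L/\gamma))$ pairs in expectation. For each of the at most $E$ other arms the radius is $\sigma'$. The contribution of such an arm is at most a constant times
\[
d_i^{-2}\ln(2+L\Lambda d_i^2)\le d_i^{-2}\ln(2EL)+d_i^{-2}\ln(1+\Lambda d_i^2/E)\le d_i^{-2}\ln(2EL)+\Lambda/E.
\]
Summing over all arms gives $O(\Lambda+H\ln(EL/\gamma))$. In particular, the procedure stops almost surely on $\mathcal E$. \qed

\end{document}
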